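# The Price of Goal-Blind Screening under Disjoint and Overlapping Fairness Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Machine Learning (ML) algorithms often shortlist applicants and leave the final choice to interviewers. Xu and Zhang (2024) found that a fair screening algorithm that is told the final selection rate saves 6% to 18% of interviews. We study how much this information can be worth. As in their model, applicants form a continuum with a known distribution, and interviews reveal quality and group membership. We allow several adverse-impact constraints whose required hiring shares sum to less than one. A *goal-blind* screen knows the selection rate only up to a factor $K$, yet must deliver a $1-\varepsilon$ fraction of the goal-aware optimum at every rate. We bound the worst-case factor by which it must enlarge the shortlist. For a fixed set of disjoint protected groups, this factor is $(\kappa+o(1))\ln(K/\varepsilon)$ as $K\to\infty$ and $\varepsilon\to0$. We determine $\kappa$ exactly: it is about $0.551$ for one protected group and is always below one. When groups overlap, the coefficient grows linearly in the number of their intersections. For fixed $K\ge2$, the worst case over all group structures is $\Theta(\ln(1/\varepsilon))$ for disjoint groups but $\Theta(\varepsilon^{-1/2})$ for overlapping ones.

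**Key words:** fairness, screening, optimization goal, intersectionality, lower bounds

## 1 Introduction

A firm that screens applicants with ML often fixes its shortlist before it knows how many offers it will make. Headcount may be approved late, or the shortlist may come from a vendor. The firm's fairness obligations, in contrast, are usually known in advance.

Xu and Zhang (2024) showed why the number of offers matters. An algorithm that expects most of its shortlist to be rejected should favor risky candidates, because interviews remove those who disappoint. They compare a conventional selection algorithm with a screening algorithm that also receives the final selection rate. In their experiments, the latter reaches the same quality with 6% to 18% fewer interviews.

That comparison concerns one particular algorithm that ignores the selection rate. A better one could hedge across rates. We therefore ask how many interviews goal orientation can save against the *best* algorithm that is not told the rate. We call the worst-case ratio of the two interview counts the *price of goal-blindness*.

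We show that this price depends heavily on whether protected groups overlap. Suppose that the rate is known up to a factor $K$, a quality loss of $\varepsilon$ is tolerated, and the required hiring shares sum to less than one. For fixed constraints, as $K\to\infty$ and $\varepsilon\to0$, our results give the following.

| Fairness constraints | Price divided by $\ln(K/\varepsilon)$ |
|---|---|
| None (baseline) | $\approx0.407$ |
| One protected group, as in Xu and Zhang (2024) | $\approx0.551$ |
| Any number of disjoint protected groups | an explicit constant below $1$ |
| Two overlapping protected groups | between $1.03$ and $1.63$ |
| $d$ protected groups with all intersections | $(0.407\ldots)\,2^d-O(d)$ |

A gap remains when $K=2$. There, disjoint groups cost at most $3+\ln(2/\varepsilon)$, however many there are. With $O(\log(1/\varepsilon))$ overlapping groups, the price can be of order $\varepsilon^{-1/2}$, and no group structure makes the order larger.

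Section 2 reviews related work. Sections 3 and 4 develop the model without and with fairness constraints. Section 5 states and proves the theorems, and Section 6 discusses implications and limitations.

## 2 Literature Review

### 2.1 Fair Screening

Emelianov et al. (2019) formulate fair multistage selection as a linear program and bound the cost of imposing fairness at every stage. Xu and Zhang (2024) derive prediction targets for a screen that cannot see group labels. Without fairness constraints, Kleinberg and Raghu (2018) and Mehta et al. (2020) study how to choose candidates when only the best realized outcomes count. In these models, the final number selected is given.

Overlapping groups are known to cause other difficulties. Constraints on separate attributes can leave intersections unprotected (Kearns et al. 2018) and make selection computationally hard (Celis et al. 2018). Counting a candidate toward several reserves also creates complementarities between candidates (Sönmez and Yenmez 2020). Our lower bounds for overlapping groups exploit this last effect.

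### 2.2 Optimization with an Unknown Cardinality

Hassin and Rubinstein (2002) introduced the problem of finding one solution whose best $k$ elements are good for every $k$; see also Matuschke et al. (2018). The closest work to ours is by Kobayashi and Takazawa (2017), who study this problem for knapsacks. With no fairness constraint and all-or-nothing quality, our model is a fractional knapsack of this kind. They hold capacity fixed and place the worst-case quality ratio between $\Omega(1/\log\rho)$ and $O(\log\log\rho/\log\rho)$, where $\rho$ measures the spread of solution sizes. Geometric ladders of item types, which we also use, are familiar from this literature.

Goel and Meyerson (2006) and Gupta et al. (2023) serve many objectives at once by collecting solutions along a geometric grid. In our setting, that method gives a price of $O(\varepsilon^{-1}\ln K)$. We improve this bound for every group structure in our model and find the optimal dependence on $\varepsilon$ for fixed $K$. We know of no earlier result on how fairness constraints change the price.

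Our proofs borrow three further ideas. These are monotone comparative statics (Topkis 1978), the sensitivity of a function class (Langberg and Schulman 2010), and the approximation of a concave function by $O(\varepsilon^{-1/2})$ chords (e.g., Rote 1992).

## 3 Goal-Blind Screening without Fairness Constraint

### 3.1 Screening and Its Goal

**Population of Candidates:** A candidate has observable characteristics $\mathbf x$, group memberships $v$, and quality $y\ge0$. Their joint distribution $\Gamma$ is known, and $0<\mathbb E[y]<\infty$.

**Screens and Interviews:** A *screen* retains a candidate with probability $L(\mathbf x)\in[0,1]$. Its size is $|L|=\mathbb E[L]$. The interviewer then hires a retained candidate with probability $T(\mathbf x,v,y)\in[0,1]$. At selection rate $s$, the interviewer maximizes total quality $\mathbb E[LTy]$ subject to $\mathbb E[LT]\le s$.

**Goals:** A goal-aware screen has an interview budget $b$ (written $s_1$ by Xu and Zhang) and is chosen after $s$ is known. A goal-blind screen knows only that $s\in[b/K,b]$. The endpoint $s=b$ is the selection task, and smaller rates are screening tasks.

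### 3.2 An Illustrative Example

Suppose that half of the candidates resemble Alice, whose quality is surely $1$. The others resemble Bob, whose quality is $3/2$ with probability $1/3$ and zero otherwise. Let $b\le1/2$. At $s=b$, the best screen retains Alices and earns $b$. At $s=b/3$, it retains Bobs and earns $b/2$.

Ranking by expected quality retains no Bob until half the population has been interviewed. Against that rule, the saving from goal orientation approaches 100% as $b\to0$.

A hedging screen does better. Suppose it retains masses $w_Ab$ and $w_Bb$ of the two types. Earning 95% of both optima requires $1/3+w_B/6\ge0.475$ and $w_A+w_B/2\ge0.95$. These give $w_A+w_B\ge1.375$, so even hedging needs at least 37.5% more interviews.

## 4 Fairness Implications of Goal-Blind Screening

### 4.1 Screening with Several Fairness Constraints

Let there be $d\ge0$ protected groups, so that $v\in\{0,1\}^d$, and let $p_j=\Pr\{v_j=1\}$. The adverse-impact ratio of group $j$ is its selection rate divided by that of everyone else. Following Xu and Zhang (2024, Equation 9), we express a lower bound $r_j\in(0,1]$ on this ratio as a hiring floor $q_js$, where

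$$q_j=\frac{r_jp_j}{1-p_j+r_jp_j}\le p_j .$$

We write $q=(q_1,\dots,q_d)$ and **assume throughout that every $q_j>0$ and $q_0:=1-\sum_{j\ge1}q_j>0$**. The value of a screen and the goal-aware optimum are

$$V(L,s)=\sup_T\big\{\mathbb E[LTy]:\ \mathbb E[LT]\le s,\ \ \mathbb E[LTv_j]\ge q_js\ \text{ for all }j\ge1\big\},\qquad V^*(s)=\sup_{|L|\le b}V(L,s).$$

An infeasible problem has value $-\infty$. Random screening and hiring show that $V^*(s)\ge s\,\mathbb E[y]>0$ for $0<s\le b$.

We call each possible value of $v$ a *cell* and identify it with a set of groups. The set $\mathcal V$ of cells consists of the $d+1$ *basic cells* $0,e_1,\dots,e_d$ and $m\ge0$ *intersections*, which are cells $g$ with $|g|\ge2$. The groups are disjoint when $m=0$.

A *cutoff rule* is a function $t(v)=t_0-\lambda\cdot v$ with $t_0\ge0$ and $\lambda\ge0$. Writing $y=(y-t(v))+t(v)$ and applying the constraints gives

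$$V(L,s)\le D(L,s,t):=s\,t(q)+\mathbb E\big[L\,(y-t(v))_+\big].\tag{1}$$

We call $(y-t(v))_+$ a candidate's *surplus*. In terms of the basic cutoffs $t_0$ and $t_j=t(e_j)$,

$$t(q)=\sum_{j=0}^dq_jt_j,\qquad t(g)=\sum_{j\in g}t_j-(|g|-1)\,t_0.\tag{2}$$

### 4.2 Comparison between Disjoint and Overlapping Groups

With disjoint groups, hiring more people never raises a cutoff, as we prove below. A candidate who is useful at one selection rate therefore stays useful at all larger rates, which makes hedging cheap.

The minus sign in Equation 2 breaks this property for intersections. Suppose that two protected groups each have cutoff $7$, and that Carol belongs to both and has quality $5$. Hiring her releases one marginal hire from each group and opens a place for an unprotected candidate. If the unprotected cutoff is $10$, the firm gains $5+10-14=1$. If more hiring lowers that cutoff to $8$, the gain is $-1$. Carol is thus useful only when the firm hires *fewer* people. By moving cutoffs in both directions, we will make each intersection useful only in its own range of rates.

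## 5 Mathematical Analysis

### 5.1 Main Results

**Definition 1 (Price of Goal-Blindness).** A screen $M$ is *adequate* if $V(M,s)\ge(1-\varepsilon)V^*(s)$ for all $s\in[b/K,b]$. For given $(q,\mathcal V)$, define

$$c(K,\varepsilon)=\sup_{\Gamma,\,b}\ \inf\{|M|/b:\ M\text{ is adequate}\}.$$

The supremum is over $b\in(0,1]$ and populations with $v\in\mathcal V$ and $p_j\ge q_j$ for all $j\ge1$.

We assume $K\ge2$ and $0<\varepsilon\le1/2$. In Theorems 1 and 2, $O(1)$ depends only on $(q,\mathcal V)$. The term $o(1)$ tends to zero as $\varepsilon\to0$ for fixed $(q,\mathcal V)$, uniformly in $K$. For an integer $\gamma\ge1$, let

$$\kappa_\gamma=\max_{\xi>0}\frac{(1-e^{-\xi})(1-e^{-\gamma\xi})}{\xi},\tag{3}$$

and let $\xi_\gamma$ be a maximizer. The first four values are approximately $0.407$, $0.551$, $0.631$, and $0.684$. The sequence increases and stays below $1$. Taking $\xi=\gamma^{-1/2}$ shows that it tends to $1$.

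**Theorem 1.** *If the $d$ protected groups are disjoint, then*

$$\Big(1-\frac1K-o(1)\Big)\,\kappa_{d+1}\ln\frac K\varepsilon\ \le\ c(K,\varepsilon)\ \le\ \kappa_{d+1}\ln\frac K\varepsilon+O(1).$$

*Moreover, for disjoint groups, $c(K,\varepsilon)\le3+\ln(K/\varepsilon)$ whatever $d$ and $q$ are.*

The case $d=1$ is the setting of Xu and Zhang (2024). Their single constraint raises the limiting coefficient by about 35%, even though the screen knows the constraint in advance.

**Theorem 2.** *If there are $m$ intersections, then*

$$\Big(1-\frac1K-o(1)\Big)(\kappa_{d+1}+m\kappa_1)\ln\frac K\varepsilon\ \le\ c(K,\varepsilon)\ \le\ (d+1+m)\,\kappa_1\ln\frac K\varepsilon+O(1).$$

Both coefficients grow by exactly $\kappa_1$ per intersection. When all intersections are present, $m=2^d-d-1$, and the ratio of the two coefficients tends to one as $d$ grows. Since $\kappa_3+\kappa_1>1$, two overlapping groups already have a larger limiting coefficient than any number of disjoint ones.

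**Theorem 3.** *For every $(q,\mathcal V)$,*

$$c(K,\varepsilon)\le1+2\lceil\varepsilon^{-1/2}\rceil\lceil\log_2K\rceil .$$

*Conversely, for every $\varepsilon\le2^{-16}$ there is a structure $(q,\mathcal V)$ with $d=O(\log(1/\varepsilon))$ such that, for all $K\ge2$,*

$$c(K,\varepsilon)\ge\tfrac18\big\lfloor\varepsilon^{-1/2}/64\big\rfloor .$$

For fixed $K$, the worst case over structures is therefore $\Theta(\varepsilon^{-1/2})$. By Theorem 1, it is $\Theta(\ln(1/\varepsilon))$ over disjoint structures.

### 5.2 Upper Bounds in Theorems 1 and 2

If $b>1/2$, the screen $M\equiv1$ is adequate and has size below $2b$. We therefore assume $b\le1/2$ after Lemma 1. Let $C_0=1/(q_0\min_{0\le j\le d}q_j)$ and $\ln_+z=\ln\max\{1,z\}$.

**Lemma 1.**

*(i) $V$ is jointly concave in $(L,s)$ and nondecreasing in $L$. The ratio $V(L,s)/s$ is nonincreasing in $s$.*

*(ii) If $L\ge\beta$ everywhere, then $V(L,\cdot)$ is finite and nondecreasing on $(0,\beta]$.*

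*(iii) If $L\ge2b$ and $s\le b$, then $V(L,s)=\min_tD(L,s,t)$. Every minimizer satisfies $t(q)\ge0$ and $t_0+\sum_j\lambda_j\le C_0V(L,s)/s$.*

*Proof.* For (i), the problem is linear in the variable $LT\in[0,L]$, and a feasible solution can be scaled down with $s$.

For (ii), raise the rate from $s\ge0$ to $s'\le\beta$. Since $\mathbb E[Lv_j]\ge q_js'$, floor $j$ can be restored with at most $q_j(s'-s)$ extra hires. These total at most $s'-s$ and have nonnegative quality.

For (iii), choose $T_j$ supported on group $j$ with $\mathbb E[LT_j]=(1+q_0)q_js$, and let $T=\max\{0,T_1,\dots,T_d\}$. Then $\mathbb E[LT]\le(1-q_0^2)s$, and floor $j$ has slack at least $q_0q_js$. Slater's condition gives strong duality. For this $T$,

$$D(L,s,t)\ge s\,t(q)-\mathbb E[LT\,t(v)]\ge s\Big(q_0^2t_0+q_0\sum_{j\ge1} q_j\lambda_j\Big),$$

which bounds the minimizers. Finally, for a minimizer $t$, part (ii) and Equation 1 give $V(L,s)\le V(L,2b)\le V(L,s)+(2b-s)\,t(q)$. Hence $t(q)\ge0$. ∎

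The screens with $M\ge2b$ form a weak\* compact set. By Lemma 1(iii), each adequacy constraint defines a closed subset of it. It thus suffices to prove the bounds for an arbitrary *finite* set of rates in $[b/K,b]$.

Fix such a set. Let $M\ge2b$ be a smallest screen that meets the adequacy constraints at these rates. We may assume $|M|>2b$.

**Lemma 2.** *After rescaling $y$, there are rates $s_1>\dots>s_n$, weights $\mu_i>0$, minimizers $t^i$ of $D(M,s_i,\cdot)$, and a number $U>0$ such that*

$$\sum_i\mu_i\le KU,\qquad\Big(\sum_i\mu_i\Big)\max_{i,g}|t^i(g)|\le C_0KU.\tag{4}$$

*Moreover, with $\phi_i(\mathbf x)=\mathbb E[(y-t^i(v))_+\mid\mathbf x]$ and $Z=\sum_i\mu_i\phi_i$, every $I\subseteq\{1,\dots,n\}$ satisfies*

$$\frac{|M|}b+\varepsilon U\le2+\sum_{i\notin I}\mu_i+\sum_{i\in I}\mu_i\sup_{\mathbf x}\frac{\phi_i(\mathbf x)}{\max\{1,Z(\mathbf x)\}}.\tag{5}$$

*Proof.* The program defining $M$ is convex, and the screen $1$ satisfies its adequacy constraints strictly. It therefore has Lagrange multipliers $\mu_i$, which are not all zero because $|M|>2b$. Keep the rates with $\mu_i>0$ and write $V_i^*=V^*(s_i)$. Complementary slackness gives $V(M,s_i)=(1-\varepsilon)V_i^*$.

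Rescale $y$, and the multipliers inversely, so that $V_1^*=b$. Put $U=\sum_i\mu_iV_i^*/b$. By Lemma 1, $V_i^*$ is nonincreasing in $i$ and $V_i^*/s_i$ is nondecreasing in $i$. Thus $b/K\le V_i^*\le b$, and for all $i,l,g$,

$$|t^i(g)|\le C_0V_n^*/s_n\le C_0KV_l^*/b$$

for any choice of minimizers. Weighting by $\mu_l$ and summing proves Equation 4.

Next, define

$$F(M',t^1,\dots,t^n)=\mathbb E[M'(1-Z)]+\sum_i\mu_i\big((1-\varepsilon)V_i^*-s_it^i(q)\big).$$

Its maximum over the cutoff rules is the Lagrangian, which is minimized at $M$ with value $|M|$. The function $F$ is continuous and affine in $M'$, and continuous and concave in the rules. Lemma 1(iii) confines the rules to a compact convex set. By the minimax theorem (Sion 1958), some rules satisfy $\min_{M'}F=|M|$. They maximize $F(M,\cdot)$, so each $t^i$ minimizes $D(M,s_i,\cdot)$.

Taking $M'=1$ where $Z>1$ and $M'=2b$ elsewhere gives

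$$|M|+\varepsilon Ub\le2b-\mathbb E(Z-1)_++\sum_i\mu_i\big(V_i^*-s_it^i(q)\big).$$

For $i\notin I$, the last bracket is at most $b$. For $i\in I$, Equation 1 bounds it by $\mathbb E[L_i\phi_i]$, where $L_i$ maximizes this expectation subject to $|L_i|\le b$.

The function $Y=\sum_{i\in I}\mu_iL_i\phi_i$ satisfies $0\le Y\le Z$. Hence $Y-(Z-1)_+\le Y/\max\{1,Z\}$. Taking expectations proves Equation 5. ∎

The next lemma bounds the last sum in Equation 5 and produces the constants $\kappa_\gamma$.

**Lemma 3.** *For each $\gamma\ge1$ there are $A,B\ge0$ with $A+\gamma B=\kappa_\gamma$ and the following property. Let $z_1\le\dots\le z_n$ be real numbers with weights $\mu_1>0$ and $\mu_2,\dots,\mu_n\ge0$. Define*

$$W_i=\sum_{l\le i}\mu_l,\qquad H(a)=\sum_i\mu_i(a-z_i)_+,\qquad\sigma(z)=\sup_{a\ge a_0}\frac{(a-z)_+}{H(a)},$$

*where $H(a_0)=1$. Then $\mu_i\sigma(z_i)\le1$ for each $i$, and every $E\subseteq\{2,\dots,n\}$ satisfies*

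$$\sum_{i\in E}\mu_i\sigma(z_i)\le3+A\sum_{i\in E}\ln\frac{W_i}{W_{i-1}}+B\ln_+H(z_n).\tag{6}$$

*Proof.* The first claim follows from $\mu_i(a-z_i)_+\le H(a)$. We prove Equation 6 in three steps.

*Step 1: the constants.* Let $\psi(\alpha)=1-e^{-\alpha}$ and $\xi=\xi_\gamma$. The elasticity $\eta(\alpha)=\alpha/(e^\alpha-1)$ of $\psi$ is decreasing. Hence $\psi(\alpha)\le\psi(\alpha')(\alpha/\alpha')^{\eta(\alpha')}$ for all $\alpha\ge0$ and $\alpha'>0$.

The first-order condition for Equation 3 is $\eta(\xi)+\eta(\gamma\xi)=1$. Apply the preceding bound with $\alpha'=\xi$ and $\alpha'=\gamma\xi$, and then the weighted arithmetic–geometric mean inequality. For all $\alpha,\beta\ge0$, this gives

$$\psi(\alpha)\psi(\beta)\le A\alpha+B\beta,\qquad A=\kappa_\gamma\eta(\xi),\quad B=\kappa_\gamma\eta(\gamma\xi)/\gamma.\tag{7}$$

*Step 2: the full sum.* Starting from $a_0$, we build an increasing sequence. The ratio $(a-a_k)/H(a)$ is monotone on each linear piece of $H$ and tends to $1/W_n$ as $a\to\infty$. If $\sigma(a_k)=1/W_n$, we stop and set $N=k$. Otherwise the supremum defining $\sigma(a_k)$ is attained at some $z_i>a_k$, which we call $a_{k+1}$.

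Let $h_k$ be the slope of the chord of $H$ over $[a_k,a_{k+1}]$. Then

$$W_1\le h_0\le\dots\le h_{N-1}\le W_n,\qquad h_k\,\sigma(a_k)=1-\frac{H(a_k)}{H(a_{k+1})}.$$

The function $\sigma$ is convex, nonincreasing, and $1$-Lipschitz. Bounding it by its chords gives, for every $z$,

$$\sigma(z)\le(a_0-z)_++\sigma(a_N)+\sum_{k=0}^{N-1}\big(\sigma(a_k)-\sigma(a_{k+1})\big)\frac{(a_{k+1}-z)_+-(a_k-z)_+}{a_{k+1}-a_k}.$$

Evaluate this at each $z_i$, weight by $\mu_i$, and sum by parts:

$$\begin{aligned}\sum_i\mu_i\sigma(z_i)&\le2+\sum_{k=0}^{N-1}\big(\sigma(a_k)-\sigma(a_{k+1})\big)h_k\\&\le3+\sum_{k=1}^{N-1}\Big(1-\frac{h_{k-1}}{h_k}\Big)\Big(1-\frac{H(a_k)}{H(a_{k+1})}\Big)\\&\le3+A\ln\frac{W_n}{W_1}+B\ln_+H(z_n).\end{aligned}$$

The last line applies Equation 7 to each term and telescopes.

*Step 3: subsets.* Set $W_1'=W_1$. Let $W_i'/W_{i-1}'$ equal $W_i/W_{i-1}$ for $i\in E$ and $1$ otherwise. Then $\rho_i=W_i/W_i'$ is nondecreasing, and the corresponding weights satisfy $\mu_i'=\mu_i/\rho_i$ for $i\in E$.

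Let $\chi$ be continuous, equal to the identity below $z_1$, and of slope $\rho_i$ on $(z_i,z_{i+1})$, where $z_{n+1}=\infty$. Define $\widetilde H$ and $\widetilde\sigma$ from the points $\chi(z_i)$ and weights $\mu_i'$. Comparing slopes shows that $\widetilde H\circ\chi=H$.

For $a\ge z_i$ we have $\chi(a)-\chi(z_i)\ge\rho_i(a-z_i)$. Hence $\mu_i'\widetilde\sigma(\chi(z_i))\ge\mu_i\sigma(z_i)$ for $i\in E$. Applying Step 2 to the new points and weights proves Equation 6. ∎

**Disjoint Groups: Monotone Cutoffs.** Suppose $m=0$. The set $\{t_0\ge0,\ t_j\le t_0\}$ is closed under coordinatewise minimum and maximum, and $D$ is separable in $t_0,\dots,t_d$. If $t$ and $t'$ are minimizers at rates $s>s'$, then

$$0\le D(M,s,t\wedge t')+D(M,s',t\vee t')-D(M,s,t)-D(M,s',t')=-(s-s')\sum_{j=0}^dq_j(t_j-t_j')_+ .$$

Thus $t\le t'$, and every cutoff $t^i(g)$ is nondecreasing in $i$.

**Disjoint Groups: The Uniform Bound.** Let $W_i=\sum_{l\le i}\mu_l$ and $I=\{i:W_i>1\}$, so that $\sum_{i\notin I}\mu_i\le1$. Monotonicity gives $Z\ge W_i\phi_i$. The last sum in Equation 5 is therefore at most $\sum_{i\in I}\mu_i/W_i\le1+\ln_+W_n$. Using Equation 4 and maximizing over $U$,

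$$|M|/b\le4+\ln_+(KU)-\varepsilon U\le3+\ln(K/\varepsilon).$$

**The Remaining Bounds.** Let $m$ be arbitrary. For each cell $g$, sort the numbers $t^i(g)$ and give them the weights $\mu_i$. Write $H_g$, $a^g$, and $\sigma_g$ for the resulting $H$, $a_0$, and $\sigma$ of Lemma 3. Then $Z=\mathbb E[H_v(y)\mid\mathbf x]$.

Considering $y\le a^g$ and $y>a^g$ separately shows that $(y-z)_+\le(a^g-z)_++\sigma_g(z)H_g(y)$. Consequently,

$$\frac{\phi_i}{\max\{1,Z\}}\le\sum_g\big(a^g-t^i(g)\big)_++\max_g\sigma_g(t^i(g)).$$

Since $H_g(a^g)=1$, Equation 5 yields

$$\frac{|M|}b+\varepsilon U\le2+|\mathcal V|+\sum_{i\notin I}\mu_i+\sum_{i\in I}\mu_i\max_g\sigma_g(t^i(g)).\tag{8}$$

Equation 4 also gives $H_g(\max_it^i(g))\le2C_0KU$.

For Theorem 1, all cells sort the indices in the same order. Take $I=\{i:W_i>1\}$. Its first index contributes at most $1$ to the last sum in Equation 8. Partition its other indices into sets $E_g$ according to which cell attains the maximum, and apply Lemma 3 to each set with $\gamma=d+1$. Each term $\ln(W_i/W_{i-1})$ appears only once, so the total is at most

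$$\big(A+(d+1)B\big)\ln_+(KU)+O(1)=\kappa_{d+1}\ln_+(KU)+O(1).$$

For Theorem 2, each cell has its own order. Exclude from $I$ every index whose cumulative weight is at most $1$ in some cell's order. The excluded weight is at most $|\mathcal V|$. Bound the maximum over cells by their sum, and apply Lemma 3 to each cell with $\gamma=1$, again treating the first index of cumulative weight above $1$ separately. Each cell contributes at most $\kappa_1\ln_+(KU)+O(1)$.

In both cases, $|M|/b\le\kappa\ln_+(KU)-\varepsilon U+O(1)$ with the claimed coefficient $\kappa$. Now $\ln_+(KU)\le\ln(K/\varepsilon)+\ln_+(\varepsilon U)$, and $\kappa\ln_+z-z$ is bounded above on $z\ge0$. This proves the upper bounds. ∎

### 5.3 Lower Bounds in Theorems 1 and 2

We first show how to build a population around a nondecreasing sequence of basic cutoffs. Let

$$\theta=\tfrac12\min\{q_1,\dots,q_d,\ q_0/\max\{d,1\}\}.$$

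**Lemma 4.** *Let $t^1,\dots,t^n$ be cutoff rules that are nonnegative on $\mathcal V$ and whose basic cutoffs are nondecreasing in $i$. Choose a base rate $\underline s\ge b/K$ and widths $\omega_i>0$ such that $b':=b-\underline s-\sum_i\omega_i>0$. For each $i$, choose a cell $g_i$, a quality $y_i>t^i(g_i)$, and a mass $0<\pi_i\le\min\{\theta\omega_i,b'\}$.*

*If $(n+1)b$ is small enough, there is a population in which every adequate screen has size at least $b'\sum_lw_l$ for some $w_l\ge0$ satisfying*

$$\sum_lw_l\pi_l\big(y_l-t^i(g_l)\big)_+\ge(1-\varepsilon)P_i-\varepsilon Q_i\quad\text{for all }i.\tag{9}$$

*Here $P_i=\pi_i(y_i-t^i(g_i))$ and $Q_i=\underline s\,t_0^n+\sum_{l\ge i}\omega_lt_0^l$.*

*Proof.* The characteristics $\mathbf x$ reveal only which of the following classes a candidate belongs to.

- *Sure candidates.* In basic cell $j\in\{0,\dots,d\}$, level $i$ has mass $q_j\omega_i$ and quality $t_j^i$. A top level $n+1$ has mass $q_j\underline s$ and quality $t_j^n$.
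- *Risky candidates.* Type $i$ has mass $b'$ and lies in cell $g_i$. Its quality is $y_i$ with probability $\pi_i/b'$ and zero otherwise.
- *The remainder* has quality zero.

The first two classes have mass at most $(n+1)b$. When this is small, the remainder can give $v$ any prescribed distribution with full support on $\mathcal V$. We choose one with $p_j\ge q_j$.

Consider the rate $s_i=\underline s+\sum_{l>i}\omega_l+\omega_i/2\in[b/K,b]$. A goal-aware screen can retain all sure candidates and all of type $i$. The interviewer hires every sure candidate above level $i$ and the mass $\pi_i$ of successful risky candidates. From level $i$, the interviewer hires

$$q_j\omega_i/2-\pi_i\mathbb 1(j\in g_i)\ \text{ in cell }e_j,\qquad q_0\omega_i/2+\pi_i(|g_i|-1)\ \text{ in cell }0.$$

These masses are nonnegative and available because $\pi_i\le\theta\omega_i$. The capacity constraint and every floor hold with equality. Hence $V^*(s_i)\ge S_i+P_i$, where $S_i$ is $s_it^i(q)$ plus the total surplus of sure candidates under $t^i$. Explicitly,

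$$S_i=\underline s\,t^n(q)+\sum_{l>i}\omega_lt^l(q)+\omega_it^i(q)/2\le Q_i .$$

Let an adequate screen $M$ retain a fraction $w_l$ of type $l$. Candidates of quality zero have no surplus. By Equation 1, $V(M,s_i)$ is at most $S_i$ plus the left side of Equation 9. Adequacy now gives Equation 9. ∎

We apply this lemma to many scaled copies of one block. Fix a large number $\tau$. Implied constants below depend only on $(q,\mathcal V)$ unless they carry the subscript $\tau$.

**One Block.** We maintain a vector $u=(u_0,\dots,u_d)$, initially zero, and extend it to cells by $u(g)=\sum_{j\in g}u_j-(|g|-1)u_0$. Its coordinates never decrease.

The block consists of phases. A phase of *period* $\gamma$ has $\lfloor\tau/\xi_\gamma\rfloor$ steps. Its $k$th step records the current vector $u$, a cell $g$, the *score* $u(g)+1$, and the *factor* $e^{-k\xi_\gamma}$.

The first phase has period $d+1$. Its steps cycle through the basic cells. After each step, the coordinate of that step's cell increases by one.

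Each intersection $g$ then receives a phase of period $1$, in nonincreasing order of $|g|$. All steps of this phase use cell $g$, and after each step every coordinate of $u$ increases by one.

Just before the phase of $g$, we make a preparatory move. We add $R$ to $u_0$ and $dR$ to each $u_j$ with $j\ge1$ and $j\notin g$. For an intersection $g'$, this changes $u(g')$ by

$$dR\,|g'\setminus g|-(|g'|-1)R.$$

Thus $u(g)$ falls by at least $R$. Every earlier intersection $g'$ has $g'\not\subseteq g$, so $u(g')$ rises. We take $R$ to be $\lfloor\tau/\xi_1\rfloor$ plus twice the largest value of $|u(g)|$ so far. Then no score in this phase exceeds any value that $u(g)$ took in an earlier phase.

Let $u^i$ be the vector recorded at step $i$. The construction gives

$$\big(u^l(g_l)+1-u^i(g_l)\big)_+=\begin{cases}\lfloor(l-i)/\gamma\rfloor+1&\text{if }i\le l\text{ lie in one phase, of period }\gamma,\\0&\text{otherwise.}\end{cases}\tag{10}$$

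Indeed, the first case counts the increments of $u(g_l)$ from step $i$ through step $l$. For $i>l$, the value $u(g_l)$ has reached the score of step $l$ and never falls again. For $i$ in an earlier phase, the choice of $R$ applies.

The block has $N=O(\tau)$ steps. As there are only $m+1$ phases, all values $u(g)$ and all scores are at most $C\tau$ in absolute value, for some constant $C$. Put

$$\Delta=\frac1{(4d+4)C\tau},\qquad t^i(g)=1-\frac{|g|}{2d+2}+\Delta u^i(g),\qquad y_i=t^i(g_i)+\Delta .$$

These are cutoff rules because $t_0^i-t_j^i\ge0$. All cutoffs and qualities lie in $[1/4,5/4]$.

**Stacking Blocks.** Let $\Lambda=\tau^3e^\tau$, and concatenate copies $h=0,\dots,J-1$ of the block. In copy $h$, multiply cutoffs and qualities by $5^h$ and give each step the width $\omega_i=b\Lambda^{-h}/(\tau N)$. Let $\pi_i$ be $\theta\omega_i$ times the step's factor, and take $\underline s=b/K$.

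The hypotheses of Lemma 4 hold for large $\tau$ and small $b$, with $b'\ge b(1-1/K-2/\tau)$.

Multiply Equation 9 for step $i$ by $\xi_\gamma\kappa_\gamma/P_i$, where $\gamma$ is the period of its phase, and add over all steps. Note that $\xi_\gamma\kappa_\gamma\le1$. The coefficient of $w_l$ receives three contributions.

- By Equation 10, steps in the same copy as $l$ contribute at most
$$\xi_\gamma\kappa_\gamma\sum_{k\ge0}\big(\lfloor k/\gamma\rfloor+1\big)e^{-k\xi_\gamma}=\frac{\xi_\gamma\kappa_\gamma}{(1-e^{-\xi_\gamma})(1-e^{-\gamma\xi_\gamma})}=1.$$
- Steps in later copies contribute nothing, because their cutoffs are at least $y_l$.
- A step $k$ copies earlier contributes at most $\frac54e^\tau\Delta^{-1}(5/\Lambda)^k$, because every factor lies in $[e^{-\tau},1]$. These terms total $O(Ne^\tau/(\Delta\Lambda))=O(1/\tau)$.

For the right side, a step in copy $h$ satisfies

$$Q_i=O\big(5^Jb/K+(5/\Lambda)^hb\big),\qquad P_i\ge\frac{\theta\Delta e^{-\tau}}{\tau N}(5/\Lambda)^h\,b.$$

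Thus $Q_i/P_i\le C_\tau(1+\Lambda^J/K)$ for a constant $C_\tau$. Choose

$$J=\Big\lfloor\frac{\ln\big(K/(\tau C_\tau\varepsilon)\big)}{\ln\Lambda}\Big\rfloor .$$

For all $\varepsilon$ below a threshold that does not depend on $K$, we then have $J\ge1$ and $1-\varepsilon-\varepsilon Q_i/P_i\ge1-2/\tau$. Within one copy, the numbers $\xi_\gamma\kappa_\gamma$ sum to $\tau(\kappa_{d+1}+m\kappa_1)-O(1)$. Therefore

$$\sum_lw_l\ge\big(1-O(1/\tau)\big)\,J\tau\,(\kappa_{d+1}+m\kappa_1).$$

Since $\ln\Lambda=\tau+3\ln\tau$, Lemma 4 gives

$$c(K,\varepsilon)\ge\Big(1-\frac1K-O\Big(\frac{\ln\tau}\tau\Big)\Big)(\kappa_{d+1}+m\kappa_1)\Big(\ln\frac K\varepsilon-O_\tau(1)\Big).$$

Letting $\varepsilon\to0$ and then $\tau\to\infty$ proves the lower bound in Theorem 2. The case $m=0$ completes Theorem 1. ∎

### 5.4 Proof of Theorem 3

**Upper Bound.** By Lemma 1(i), $V^*$ is concave. Hence $f(s)=\sup_{0<s'\le s}V^*(s')$ is concave, nondecreasing, and positive. Cover $[b/K,b]$ by $\lceil\log_2K\rceil$ intervals of the form $[S,2S]\subseteq(0,b]$. On such an interval, the slopes of $f$ lie in $[0,f(S)/S]$.

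Let $k=\lceil\varepsilon^{-1/2}\rceil$. Place $k+1$ equally spaced nodes on the interval, and at most $k-1$ more where the slope crosses a multiple of $f(S)/(kS)$. A concave function exceeds its chord by at most one quarter of the interval length times the change in slope. Between consecutive nodes, this error is at most $f(S)/(4k^2)\le\varepsilon f(S)/4$.

For each node $s$, choose a screen of size at most $b$ that earns at least $(1-\varepsilon/2)f(s)$ at some rate $s'\le s$. Let $M$ be the pointwise maximum of these screens and the constant $b$. Its size is at most $(1+2k\lceil\log_2K\rceil)b$.

By Lemma 1(i) and (ii), $V(M,s)\ge(1-\varepsilon/2)f(s)$ at every node. By concavity, $V(M,s)\ge(1-\varepsilon/2)(1-\varepsilon/4)f(s)$ between nodes. Thus $M$ is adequate.

**Lower Bound.** Let $n=\lfloor\varepsilon^{-1/2}/64\rfloor\ge4$, $k=\lceil\log_2n\rceil$, and $d=16k$. Set $q_j=1/(2d)$ for $j\ge1$, so that $\theta=1/(64k)$.

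Arrange the groups in $k$ columns of $16$, and consider the $16^k$ cells with one group from each column. Each such cell shares at least $k/2$ groups with at most $2^k16^{k/2}=8^k$ of them. Greedy choice therefore gives $n\le2^k$ cells $g_1,\dots,g_n$ whose pairwise intersections have size at most $k/2$. Let $\mathcal V$ consist of these cells and the basic ones.

For $i=1,\dots,n$, define

$$t_0^i=1+\frac in,\qquad\lambda_j^i=\frac i{nk}+\frac{\mathbb 1(j\in g_i)}{2n},\qquad y_i=1-\frac k{4n}.$$

Because $k\ge2$, the basic cutoffs are positive and nondecreasing in $i$. On the intersections,

$$t^i(g_l)=1-\frac{|g_i\cap g_l|}{2n}>0.$$

A successful candidate of type $l$ therefore has surplus $k/(4n)$ under $t^l$ and none under any other rule.

Apply Lemma 4 with $\underline s=b/2$, $\omega_i=b/(4n)$, and $\pi_i=\theta\omega_i$. Then $b'=b/4$, $P_i=b/(1024n^2)$, and $Q_i\le3b/2$. Equation 9 gives

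$$w_i\ge1-\varepsilon-1536\,\varepsilon n^2\ge\tfrac12\quad\text{for every }i.$$

Every adequate screen thus has size at least $nb/8$. ∎

## 6 Discussions

### 6.1 Policy, Managerial, and Research Implications

Our results show how far the benefit identified by Xu and Zhang (2024) can extend. With disjoint groups, knowing the selection rate can reduce interviews by a factor of order $\ln(K/\varepsilon)$ relative to the best goal-blind screen, and by no more. Better training data cannot remove this gap, because our lower bounds already give the screen the true distribution.

The form of a fairness requirement also has an operational effect. With two binary attributes, separate floors for the two attributes give a limiting coefficient above $1.03$. Floors for the three protected cells make the groups disjoint and give $\kappa_4\approx0.684$. With five attributes, the corresponding coefficients are above $11$ and below $1$. In the worst case, cell-level floors thus make a shortlist easier to reuse across selection rates. Each price is measured against the optimum under its own constraints, so this does not mean that cell-level floors produce better hires.

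### 6.2 Limitations

The lower bounds are worst-case statements for small $\varepsilon$. Their populations are carefully constructed, and the characteristics of the relevant candidates reveal their cells. They do not predict the savings in a typical applicant pool.

The model assumes a known distribution and an ideal interviewer who may apply group-dependent cutoffs. We take no position on the legality of such cutoffs, and we do not bound within-group selection bias. We compare each protected group with its complement and require the floors to sum to less than one. Comparing each group with the most-selected group would give different constraints.

Two mathematical gaps remain. The coefficients in Theorem 2 differ by $(d+1)\kappa_1-\kappa_{d+1}$, so the exact constant for overlapping groups is open. Theorem 3 is tight in $\varepsilon$ for fixed $K$, but we have not determined the joint dependence on $K$ and $\varepsilon$ when the number of groups is unrestricted.
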